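\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}

\title{A Short Proof of the Resilience Reduction for\\ Bi-Criteria Combinatorial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggarwal, Jain, Pokhriyal and Quinn showed that an $(\alpha,\beta,\delta,N)$-resilient offline algorithm yields a bandit algorithm whose regret and cumulative constraint violation are $O(h\delta^{2/3}N^{1/3}T^{2/3}\log^{1/3}T)$, where $h$ bounds the observations. We give a short proof of this theorem, with the same algorithm and an explicit constant, for randomized and adaptive offline algorithms. The law of each empirical answer is at least $1-4/T$ times a law that gives only accurate answers, and multiplying these inequalities along a run bounds the learner's payoff directly. The proof needs no clean event for the run, no coupling, and no analysis of failed runs. We also give a short proof of the accompanying resilience theorem for submodular cover, with a smaller error term and no restriction on the noise level.
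\end{abstract}

\section{Introduction}

In a bi-criteria combinatorial bandit, a learner repeatedly chooses a subset of a ground set and sees one noisy reward and one noisy cost. It aims to collect reward while keeping its average cost near a budget. The underlying optimization problem is often hard even without noise, so the learner is measured against an offline approximation guarantee.

\citet{AJPQ} show that such a guarantee carries over to the bandit setting whenever the offline algorithm is \emph{resilient}, meaning that oracle errors below $\epsilon$ cost it at most $\delta\epsilon$ in each criterion. Their learner answers each oracle query with an average of $m$ plays and then commits to the algorithm's output.

The difficulty is that resilience concerns an oracle that is fixed in advance and accurate on every set. The learner's answers are sometimes inaccurate, and the sets it samples depend on earlier answers and on the algorithm's coins. Existing proofs bridge this gap by conditioning on an accurate run or by coupling two runs. We ask:
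\begin{quote}
\emph{Can the online guarantee be read off from the distribution of a single answer?}
\end{quote}

It can, once each criterion is written as a nonnegative payoff: $f$ for the reward and $h-g$ for the cost. To bound a nonnegative payoff from below, we are free to throw probability mass away. We throw away mass $4/T$ from the law of each answer, including all inaccurate values. After rescaling, what remains describes an oracle to which resilience applies exactly as stated.

This paper makes two contributions.
\begin{enumerate}
\item \textbf{A direct proof of the offline-to-online theorem.} Theorem~\ref{thm:main} contains the main result of \citet[Theorem 3]{AJPQ}. One chain of inequalities gives both regret and cumulative constraint violation (CCV), for both maximization and minimization. Its only probabilistic estimate is Hoeffding's inequality for one fixed set.
\item \textbf{A direct proof of resilience for submodular cover.} Theorem~\ref{thm:cover} recovers their principal offline result by one telescoping sum. It removes the dependence on the ratio of item costs and holds at every noise level. The proof of Theorem~\ref{thm:main} does not use it.
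\end{enumerate}

\section{Related Work}

\begin{table}[ht]
\centering\small
\caption{Analyses of the explore-then-commit reduction from a resilient offline algorithm.}
\label{tab:proofs}
\medskip
\begin{tabular}{llll}
\toprule
Analysis & Criteria & Link between samples and resilience & Query budget\\
\midrule
\citet{Nie} & one & conditioning on a clean event & worst case\\
\citet{AJPQ} & two & conditioning on a clean event & worst case\\
\citet{Agg} & one & coupling with a clipped oracle & worst case\\
This paper & two & inequality between answer laws & expected\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Offline Submodular Cover with Inexact Oracles}

The logarithmic analysis of greedy submodular cover goes back to \citet{Wolsey}, and the bi-criteria algorithm considered here is that of \citet{Goyal}. \citet[Theorem 1]{AJPQ} prove its resilience by unrolling a recursion with additive errors and then extracting the error from a logarithm. We instead absorb the error into a factor multiplying the greedy cost, a device that \citet{Crawford} use for submodular costs.

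\subsection{Offline-to-Online Reductions with Bandit Feedback}

The reduction and its choice of $m$ are due to \citet{Nie} for one objective. \citet{Fourati} extend it to several agents, and \citet{AJPQ} to two criteria. The bi-criteria proof first bounds the probability of the \emph{clean event} that all queried estimates are accurate. It then splits regret and CCV over this event and its complement, and splits the clean part into exploration and exploitation.

For a randomized algorithm that route needs further care. The clean event depends on the coins, so conditioning on it can change the distribution over which resilience is averaged. The work closest to ours, \citet[Remark 5.15 and Theorem 6.5]{Agg}, avoids this conditioning in the single-objective case by coupling with a clipped oracle. A coupling proof has to construct two runs jointly, show when they agree, and bound the probability and cost of a disagreement at an adaptively chosen set. We replace these steps by comparing two products factor by factor. Table~\ref{tab:proofs} summarizes the approaches.

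\subsection{Comparing Laws of Adaptive Interactions}

The tools we use are standard, and our contribution is their application to this reduction. An inequality $\mu\ge q\nu$ between probability measures is a Doeblin minorization, a classical relative of coupling. One-sided comparison of real and ideal transcripts is the idea of the H-coefficient technique in cryptography \citep{Patarin}. \citet{HT} let the comparison factor depend on the transcript, as we do. The product form of a bandit history and the option of drawing observations in advance are described by \citet[Section 4.6]{LS}.

\section{Resilient Offline Algorithms}\label{sec:def}

Let $\Omega$ have $n$ elements, let $f:2^\Omega\to[0,f_{\max}]$ and $g:2^\Omega\to[0,g_{\max}]$, and put $h=\max(f_{\max},g_{\max})>0$. For a budget $\kappa>0$, let $\OPT$ maximize $f(S)$ subject to $g(S)\le\kappa$. Logarithms are natural, and $x_+=\max(x,0)$.

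An \emph{oracle} is a pair of functions $\hat f,\hat g:2^\Omega\to\mathbb R$. It is \emph{$\epsilon$-accurate} if $|\hat f(A)-f(A)|<\epsilon$ and $|\hat g(A)-g(A)|<\epsilon$ for all $A\subseteq\Omega$.

\begin{definition}[\citealp{AJPQ}]\label{def:res}
Let $0<\alpha\le1\le\beta$, $\delta>0$ and $N\ge1$. A possibly randomized algorithm $\cA$ is \emph{$(\alpha,\beta,\delta,N)$-resilient} if it makes at most $N$ oracle queries and, for each $\epsilon>0$ and each fixed $\epsilon$-accurate oracle, its output $S$ satisfies
\begin{equation}\label{eq:res}
\E f(S)\ge\alpha f(\OPT)-\delta\epsilon,
\qquad
\E g(S)\le\beta\kappa+\delta\epsilon .
\end{equation}
The expectations are over the coins of $\cA$.
\end{definition}

A query returns both values. Since an oracle is a function, we may let $\cA$ store its answers, so that it never queries a set twice. The definition for minimization is in Appendix~\ref{app:min}.

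\section{Resilience Guarantee for Submodular Cover}

In submodular cover, $f(S)=\sum_{x\in S}c_x$ is known, all $c_x$ are positive, and $g$ is monotone and submodular. The set $\OPT$ minimizes $f(S)$ subject to $g(S)\ge\kappa$, where $\kappa\le g(\Omega)$. Fix a tolerance $0<\omega\le\kappa$.

\textsc{Greedy-MINTSS} \citep{Goyal} starts from $S=\emptyset$. While $\hat g(S)<\kappa-\omega$ and $S\ne\Omega$, it adds an element $x\notin S$ maximizing
\[
\frac{\min\{\hat g(S\cup\{x\}),\kappa\}-\hat g(S)}{c_x}.
\]
The test $S\neq\Omega$ is redundant when $\epsilon\le\omega$. We include it so that the algorithm is defined for every oracle.

\begin{theorem}\label{thm:cover}
For every $\epsilon>0$ and every $\epsilon$-accurate $\hat g$, the output of \textsc{Greedy-MINTSS} satisfies
\[
f(S)\le\Bigl(1+\log\frac\kappa\omega\Bigr)f(\OPT)+\frac{2(n+1)f_{\max}}{\omega}\,\epsilon,
\qquad
g(S)\ge\kappa-\omega-\epsilon .
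\]
The algorithm is resilient with $\alpha=1+\log(\kappa/\omega)$, $\beta=1-\omega/\kappa$, $\delta=\max\{1,\,2(n+1)f_{\max}/\omega\}$ and $N=n^2$.
\end{theorem}

The proof is in Appendix~\ref{app:cover}. The bound of \citet[Theorem 1]{AJPQ} has $(6n+3)c_{\max}/c_{\min}$ in place of $2(n+1)$ and assumes $\epsilon\le\omega c_{\min}/(4nc_{\max})$, where $c_{\min}$ and $c_{\max}$ are the extreme item costs.

\section{From Resilience to Bandit Guarantees}

We return to arbitrary $f$ and $g$. In round $t\le T$ the learner plays $A_t\subseteq\Omega$ and observes a pair $(f_t(A_t),g_t(A_t))\in[0,h]^2$. Each play of $A$ is a fresh independent draw from an unknown distribution with mean $(f(A),g(A))$. The two coordinates may be dependent. Replacing observations by their means leaves expected sums unchanged, so the expected regret and CCV are
\[
\E[\mathcal R_f(T)]=\alpha Tf(\OPT)-\E\sum_{t=1}^Tf(A_t),
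\qquad
\E[\mathcal V_g(T)]=\E\sum_{t=1}^Tg(A_t)-\beta T\kappa .
\]

\subsection{The Algorithm}

The \textsc{Bi-Criteria CMAB Algorithm} of \citet{AJPQ} uses the sample size
\[
m=\Bigl\lceil\frac{B}{2N}\Bigr\rceil,
\qquad\text{where}\quad B=\delta^{2/3}N^{1/3}T^{2/3}\log^{1/3}T .
\]
We take $T\ge2$, since $m=0$ when $T=1$. The learner proceeds as follows until time $T$.
\begin{enumerate}
\item \textbf{Exploration.} Run $\cA$. When it queries $A$, play $A$ for $m$ rounds and answer with the average of the observed pairs.
\item \textbf{Exploitation.} When $\cA$ outputs $S$, play $S$ in every remaining round.
\end{enumerate}

\subsection{Analysis of Regret and CCV}

We use the inequality of \citet{Hoeffding}: the average of $m$ independent variables in $[0,h]$ differs from its mean by $\epsilon$ or more with probability at most $2\exp(-2m\epsilon^2/h^2)$.

\begin{theorem}[Regret and CCV]\label{thm:main}
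If $\cA$ is $(\alpha,\beta,\delta,N)$-resilient, then $\E[\mathcal R_f(T)]$ and $\E[\mathcal V_g(T)]$ are each at most
\begin{equation}\label{eq:bound}
\delta hT\sqrt{\frac{\log T}{2m}}+h(m+4)N .
\end{equation}
If $T\ge2\sqrt2N/\delta$, this is at most $5h\,\delta^{2/3}N^{1/3}T^{2/3}\log^{1/3}T$.
\end{theorem}

\begin{proof}
Both quantities are at most $hT$, so in proving \eqref{eq:bound} we may assume $T>4$. Put $\epsilon=h\sqrt{\log T/(2m)}$. For each set $A$, let $\mu_A$ be the law of the average of $m$ observations of $A$. Let $\nu_A$ be its normalized restriction to the pairs whose two errors are both below $\epsilon$. By Hoeffding's inequality each error reaches $\epsilon$ with probability at most $2/T$, so as measures
\begin{equation}\label{eq:minor}
\mu_A\ \ge\ (1-4/T)\,\nu_A .
\end{equation}

Write $\E_\mu$ and $\E_\nu$ for expectations over a complete run of $\cA$ in which each query $A$ is answered by a fresh draw from $\mu_A$ or $\nu_A$, respectively. Let $K$ be the number of queries and $S$ the output. No set is queried twice, so the $\nu$-answers can be drawn in advance, one for each set, independently of the coins. They always form an $\epsilon$-accurate oracle. Hence \eqref{eq:res} holds under $\E_\nu$.

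Given the coins, the law of the $\mu$-answers on runs with $k$ queries is $\mu_{Q_1}(dy_1)\cdots\mu_{Q_k}(dy_k)$, where the query $Q_i$ is determined by $y_1,\dots,y_{i-1}$. Applying \eqref{eq:minor} to each factor gives $\E_\mu W\ge\E_\nu[(1-4/T)^KW]$ for every nonnegative function $W$ of the run. The learner performs a $\mu$-run, cut off at time $T$, and plays $S$ in the last $(T-mK)_+$ rounds. Therefore, for every $u:2^\Omega\to[0,h]$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\E\sum_{t=1}^Tu(A_t)
&\ge\E_\mu\bigl[(T-mK)_+\,u(S)\bigr]\\
&\ge\E_\nu\bigl[(1-4/T)^K(T-mK)_+\,u(S)\bigr]\\
&\ge\E_\nu\bigl[(T-mK-4K)\,u(S)\bigr]\\
&\ge T\,\E_\nu u(S)-h(m+4)N .
\end{aligned}
\end{equation}
The third line uses $(1-4/T)^K\ge1-4K/T$ and $(T-mK)_+\le T$. Taking $u=f$ and $u=h-g$ and inserting \eqref{eq:res} proves \eqref{eq:bound} for regret and CCV, respectively.

Finally, $B/(2N)\le m\le B/(2N)+1$ and $B^3=\delta^2NT^2\log T$, so \eqref{eq:bound} is at most $hB+h(B/2+5N)$. If $\delta T\ge2\sqrt2N$, then $B\ge2N\log^{1/3}2>5N/3$, and the total is below $5hB$.
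\end{proof}

\begin{remark}[What the proof uses]
Resilience is invoked at a single value of $\epsilon$, the confidence radius of \citet{AJPQ}. Algorithms that are resilient only for small errors are thus covered whenever that radius is admissible, as in their applications. Their hypothesis $T\ge N$ is not needed.

The query bound enters only through $\E_\nu K\le N$. It is therefore enough that $\cA$ make at most $N$ queries \emph{in expectation} on each $\epsilon$-accurate oracle. The accounting in \citet[Remark 3.3]{Agg} requires a deterministic budget.
\end{remark}

\begin{remark}[Repeated queries]
Each set must receive a single estimate, as the notation $\bar f(A)$ of \citet{AJPQ} presumes; \citet{Agg} makes this caching explicit. To see why, let $\Omega=\{1\}$ and $g=0$, let $\emptyset$ give reward $0$, and let $\{1\}$ give a uniform reward in $[0,1]$. Consider the algorithm that queries $\{1\}$ twice and outputs $\{1\}$ if the answers agree and $\emptyset$ otherwise. It is optimal for every oracle. If the second query were answered with new samples, it would output $\emptyset$ almost surely and incur linear regret.
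\end{remark}

Theorem~\ref{thm:cover} and the minimization form of Theorem~\ref{thm:main} in Appendix~\ref{app:min} give the following consequence.

\begin{corollary}
For submodular cover, let $\delta=\max\{1,\,2(n+1)f_{\max}/\omega\}$ and $T\ge\max\{2,\,2\sqrt2n^2/\delta\}$. With \textsc{Greedy-MINTSS} as the offline algorithm, the expected regret and CCV are each at most $5h(\delta nT)^{2/3}\log^{1/3}T$.
\end{corollary}

The corresponding corollary of \citet{AJPQ} also needs a lower bound on $T/\log T$ to keep $\epsilon$ small. That condition disappears because Theorem~\ref{thm:cover} holds for every $\epsilon$.

\section{Conclusions}

The resilience reduction follows from the single-answer inequality \eqref{eq:minor}. The learner earns as much as $T$ plays of a solution computed from an accurate oracle, less a charge of $m+4$ rounds per query: $m$ for sampling and $4$ for the discarded probability mass. The comparison \eqref{eq:chain} holds for every payoff in $[0,h]$, which is why the second criterion requires no further argument.

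\begin{thebibliography}{99}\small

\bibitem[Aggarwal(2026)]{Agg}
V.~Aggarwal. Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning. arXiv:2608.12134, 2026.

\bibitem[Aggarwal et~al.(2026)]{AJPQ}
V.~Aggarwal, S.~Jain, S.~Pokhriyal, and C.~J. Quinn. A resilience framework for bi-criteria combinatorial optimization with bandit feedback. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2503.12285.

\bibitem[Crawford et~al.(2019)]{Crawford}
V.~G. Crawford, A.~Kuhnle, and M.~T. Thai. Submodular cost submodular cover with an approximate oracle. In \emph{ICML}, 2019. arXiv:1908.00653.

\bibitem[Fourati et~al.(2024)]{Fourati}
F.~Fourati, M.-S. Alouini, and V.~Aggarwal. Federated combinatorial multi-agent multi-armed bandits. In \emph{ICML}, 2024. arXiv:2405.05950.

\bibitem[Goyal et~al.(2013)]{Goyal}
A.~Goyal, F.~Bonchi, L.~V.~S. Lakshmanan, and S.~Venkatasubramanian. On minimizing budget and time in influence propagation over social networks. \emph{Social Network Analysis and Mining}, 3:179--192, 2013.

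\bibitem[Hoang and Tessaro(2016)]{HT}
V.~T. Hoang and S.~Tessaro. Key-alternating ciphers and key-length extension: Exact bounds and multi-user security. In \emph{CRYPTO}, 2016.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Nie et~al.(2023)]{Nie}
G.~Nie, Y.~Y. Nadew, Y.~Zhu, V.~Aggarwal, and C.~J. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. In \emph{ICML}, 2023. Extended version: arXiv:2301.13326.

\bibitem[Patarin(2008)]{Patarin}
J.~Patarin. The ``coefficients H'' technique. In \emph{Selected Areas in Cryptography}, 2008.

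\bibitem[Wolsey(1982)]{Wolsey}
L.~A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2:385--393, 1982.

\end{thebibliography}

\appendix

\section{Proof for the Submodular Cover Problem}\label{app:cover}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
At termination, either $S=\Omega$ or $\hat g(S)\ge\kappa-\omega$. In both cases $g(S)\ge\kappa-\omega-\epsilon$. The algorithm queries $\emptyset$ and then at most $n+(n-1)+\dots+2$ further sets, since a sole remaining candidate needs no evaluation. This is at most $n^2$ queries.

For the cost, put $F=f(\OPT)$ and $\theta=(2n+1)\epsilon/\omega$. The bound is immediate if $S=\emptyset$ or $\theta\ge1$, so assume neither holds. The residuals $r=(\kappa-g)_+$ and $\hat r=(\kappa-\hat g)_+$ differ by at most $\epsilon$. The truncation $\kappa-r=\min(g,\kappa)$ is monotone and submodular, and $r(A\cup\OPT)=0$. Hence, for every $A$,
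\begin{equation}\label{eq:sub}
r(A)\le\sum_{y\in\OPT\setminus A}\bigl(r(A)-r(A\cup\{y\})\bigr).
\end{equation}

Let $x_1,\dots,x_\ell$ be the chosen elements, and put $S_i=\{x_1,\dots,x_i\}$ and $z_i=\hat r(S_i)$, with $S_0=\emptyset$. For $1\le i\le\ell$ we have $z_{i-1}>\omega$, and the largest greedy ratio at step $i$ is $(z_{i-1}-z_i)/c_{x_i}$. Take $A=S_{i-1}$ in \eqref{eq:sub} and replace the at most $2n+1$ occurrences of $r$ by $\hat r$. This gives
\[
0<(1-\theta)z_{i-1}\le z_{i-1}-(2n+1)\epsilon\le\frac{z_{i-1}-z_i}{c_{x_i}}\,f(\OPT\setminus S_{i-1}).
\]
Thus the ratio is positive, and $(1-\theta)c_{x_i}\le F\,(1-z_i/z_{i-1})$. Bound $1-z_i/z_{i-1}$ by $\log(z_{i-1}/z_i)$ for $i<\ell$ and by $1$ for $i=\ell$. Summing, and using $z_0\le\kappa+\epsilon$ and $z_{\ell-1}>\omega$, we obtain
\[
(1-\theta)f(S)\le F\Bigl(1+\log\frac{\kappa+\epsilon}{\omega}\Bigr)\le F\Bigl(1+\log\frac\kappa\omega\Bigr)+\frac{F\epsilon}{\kappa}.
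\]
The claim follows because $\theta f(S)+F\epsilon/\kappa\le(2n+2)f_{\max}\epsilon/\omega$.
\end{proof}

\section{The Minimization Problem}\label{app:min}

Let $\OPT$ minimize $f(S)$ subject to $g(S)\ge\kappa$, and let $\beta\le1\le\alpha$. Resilience now means that Definition~\ref{def:res} holds with \eqref{eq:res} replaced by
\[
\E f(S)\le\alpha f(\OPT)+\delta\epsilon,
\qquad
\E g(S)\ge\beta\kappa-\delta\epsilon .
\]
The expected regret is $\E\sum_tf(A_t)-\alpha Tf(\OPT)$, and the expected CCV is $\beta T\kappa-\E\sum_tg(A_t)$. Both are at most $hT$, since $\beta\kappa\le g(\OPT)\le h$. This gives \eqref{eq:bound} for $T\le4$. For $T>4$, take $u=h-f$ and $u=g$ in \eqref{eq:chain}. Theorem~\ref{thm:main} therefore holds with the same bounds, which recovers Theorem 4 of \citet{AJPQ}.

\end{document}
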